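# Empirical Likelihood for the Hypervolume under the ROC Manifold with Many Classes: A Sharp Wilks Threshold and Inference beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study jackknife empirical likelihood (JEL) for the hypervolume under the ROC manifold (HUM) when there are $k\to\infty$ ordered classes of size $n$. Over a nonparametric family of smooth densities, Wilks' theorem holds uniformly if and only if $\tau=k^{3/2}/n\to0$. Once $\tau^2$ exceeds a multiple of $\log k$, the coverage of the JEL interval tends to zero for every member of the family. No method estimates the log HUM at a rate better than $\min(\tau^{1/2},\tau^{2/5})$. JEL attains this rate below the threshold. Above it, we construct a new empirical likelihood that has a chi-square limit and attains the rate up to a logarithmic factor. Together, the two methods give asymptotically exact and nearly shortest confidence intervals throughout the range $k\le n$.

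**Keywords:** Jackknife empirical likelihood; Hypervolume under the ROC manifold; U-statistics; Minimax rate; Directed polymer.

## 1. Introduction

Empirical likelihood (Owen, 1988, 2001) gives confidence intervals with a chi-square calibration and no parametric model. Jing, Yuan and Zhou (2009) made it convenient for U-statistics by applying it to jackknife pseudo-values. Their method was carried over to the volume under the ROC surface by Pan, Wang and Zhou (2013), and to differences of such volumes by An and Zhao (2018). Garg, Mathew, Dewan and Kattumannil (2024) proved a Wilks theorem for general multivariate three-sample U-statistics. They named $k$-sample statistics, and confidence intervals for the HUM, as the next problem.

The HUM of a marker is the probability that $k$ subjects, one from each ordered class, are ranked correctly (Nakas and Yiannoutsos, 2004). For fixed $k$, the usual projection argument applies. That argument does not say how many classes a given sample size can support, or what to do when there are more. Here the degree of the kernel is $k$, and the parameter is of order $1/k!$ up to exponential factors.

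This paper answers both questions. Everything depends on
$$\tau=k^{3/2}/n .$$

1. Wilks' theorem for JEL holds uniformly if and only if $\tau\to0$. The positive part also covers differences of correlated HUMs.
2. Slightly above the threshold, the empirical HUM underestimates its own mean by an exponentially large factor, and the JEL interval has coverage tending to zero.
3. Up to logarithmic factors, the minimax rate for the log HUM is $\min(\tau^{1/2},\tau^{2/5})$ for all $k\le n$. In particular, no estimator is uniformly ratio consistent in a larger range than the empirical HUM.
4. An empirical likelihood based on a tube around an estimated optimal configuration restores Wilks' theorem above the threshold, with nearly minimax length.

For example, when $k=n$ the logarithm of the empirical HUM is in error by at least order $k$. The new interval has length $k^{1/5}$ up to logarithms.

The closest earlier results concern counts of subsequences. Pinsky (2006) showed that the number of increasing subsequences of length $k$ in a uniform permutation of size $N$ has negligible relative variance exactly when $k=o(N^{2/5})$. With $N=nk$, this is our exponent. Janson and Szpankowski (2021) used projections to study long hidden words. In those works the environment is identically distributed and the mean is known. Here the $k$ densities are different and unknown, and the underlying variational problem may be non-concave or degenerate.

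We view the empirical HUM as the partition function of a directed polymer. From that subject we borrow the coarse-graining argument of Lacoin (2010) and the chaos expansions of Alberts, Khanin and Quastel (2014) and Caravenna, Sun and Zygouras (2017). Our variational problem is an analogue of that of Deuschel and Zeitouni (1995).

Section 2 treats the U-statistic and its JEL. Section 3 gives the lower bound and the new interval. Section 4 discusses the scope of the results. All proofs are in the appendices.

## 2. $k$-sample U-statistics with many classes

Let $X_{j1},\dots,X_{jn}$, $j=1,\dots,k$, be independent samples with densities $f_j$ on $[0,1]$, and put $N=nk$. Fix $L>0$. Let $\mathcal F_L$ be the set of $(f_1,\dots,f_k)$ for which $\varphi_j=\log f_j$ is twice continuously differentiable and
$$|\varphi_j'|\le L,\qquad |\varphi_j''|\le L\qquad(1\le j\le k).$$
Then $e^{-L}\le f_j\le e^L$. No relation between different classes is assumed.

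The statistics of this section depend only on ranks, so the condition need only hold after a common increasing transformation. An example is the proportional odds model with bounded log odds, where $f_j(x)=e^{\mu_j}/\{x+e^{\mu_j}(1-x)\}^2$.

All limits are taken as $k\to\infty$. The size $n\ge2$ and the densities in $\mathcal F_L$ may vary with $k$, so the conclusions are uniform over $\mathcal F_L$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $L$.

With $h(x)=I(x_1<\dots<x_k)$, the HUM and its unbiased estimator are
$$\theta=Eh(X_{11},\dots,X_{k1}),\qquad U=n^{-k}\sum_{i_1,\dots,i_k}h(X_{1i_1},\dots,X_{ki_k}).$$

### 2.1 The empirical HUM: asymptotic results

Let $\bar h_{ji}$ be the average of $h$ over the tuples that contain $X_{ji}$. The jackknife variance estimator is
$$\hat\sigma^2=\frac1{n(n-1)}\sum_{j,i}(\bar h_{ji}-U)^2 .$$

**Theorem 2.1.**

(a) *If $\tau\to0$, then $(U-\theta)/\hat\sigma\to N(0,1)$ in distribution and $\hat\sigma/\theta=O_p(\tau^{1/2})$.*

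(b) *For all $k,n\ge2$,*
$$E\sqrt{U/\theta}\le k^C\exp\{-c\min(\tau^2,k)\}.$$

The source of the exponent is as follows. Given that a tuple is correctly ordered, its $j$th member typically varies on a scale $k^{-1/2}$. Only about $n/\sqrt k$ observations of class $j$ then matter, and the $k$ classes together contribute $k^{3/2}/n$ to the relative variance.

### 2.2 The empirical HUM: JEL

Pool the samples as in Garg et al. (2024). The pseudo-values have mean $\theta$ and equal
$$V_{ji}=U+\frac{N-1}{n-1}\,(\bar h_{ji}-U);\tag{2.1}$$
see Appendix A. The JEL statistic is
$$\Lambda(\theta)=-2\log\max\Big\{\prod_{j,i}Np_{ji}:\ p_{ji}\ge0,\ \sum p_{ji}=1,\ \sum p_{ji}V_{ji}=\theta\Big\},$$
with $\Lambda=\infty$ if the constraints cannot be met.

**Theorem 2.2.** *$\Lambda(\theta)\to\chi_1^2$ in distribution for every sequence in $\mathcal F_L$ if and only if $\tau\to0$. More precisely:*

(a) *If $\tau\to0$, then $\Lambda(\theta)\to\chi^2_1$. The same holds for the JEL of any nonzero linear combination of the HUMs of a fixed number of markers measured on the same subjects. Here each marker is assumed to belong to $\mathcal F_L$, and each pair of markers to have uniformly bounded joint densities within the classes.*

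(b) *There is $C_0=C_0(L)$ such that, if $\tau^2\ge C_0\log k$, then $\Lambda(\theta)\to\infty$ in probability for every sequence in $\mathcal F_L$.*

(c) *Let $f_1=\dots=f_k$. If $\tau\to\infty$, then $\Lambda(\theta)\to\infty$ in probability. If $\tau\to\tau_0\in(0,\infty)$, then for all large $x$,*
$$\liminf P\{\Lambda(\theta)>x\}\ge\exp\{-C(\log x)^{5/2}\},\qquad C=C(\tau_0).$$

The normal approximation and the percentile bootstrap also fail under the condition in (b). Indeed $\hat\sigma\le\sqrt k\,U$, and the bootstrap mean of $U$ is $U$.

We can also identify the limit at the threshold. Let $W$ be white noise on $[0,1]\times\mathbb R$. Let $\rho_r(t,y)$ be the joint density at $y\in\mathbb R^r$ of a Brownian bridge at times $t_1<\dots<t_r$. Define
$$Z=1+\sum_{r\ge1}\tau_0^{r/2}\int_{t_1<\dots<t_r}\int_{\mathbb R^r}\rho_r(t,y)\prod_{s=1}^rW(dt_s\,dy_s).$$
This is the partition function of the continuum directed polymer. It is almost surely positive (Amir, Corwin and Quastel, 2011). Write $\|DZ\|$ for the $L^2([0,1]\times\mathbb R)$ norm of its Malliavin derivative.

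**Theorem 2.3.** *If $f_1=\dots=f_k$ and $\tau\to\tau_0\in(0,\infty)$, then in distribution*
$$(U/\theta,\ \hat\sigma/\theta)\to(Z,\|DZ\|),\qquad \Lambda(\theta)\to\frac{(Z-1)^2}{\|DZ\|^2}.$$

## 3. Application: confidence intervals for the HUM beyond the threshold

We work with $\log\theta$, so that error means relative error. Put
$$r(\tau)=\min(\tau^{1/2},\tau^{2/5}).$$

**Theorem 3.1.** *For each $\varepsilon>0$ there is $c=c(L,\varepsilon)>0$ with the following property. For all large $k$ and all $n$, some member of $\mathcal F_L$ has $\log\theta\ge\log(1/k!)+c\,r(\tau)$, while the law of its data is within total variation distance $\varepsilon$ of the law under uniform densities.*

Hence no estimator of $\log\theta$ has error $o_p(r(\tau))$ uniformly. Moreover, suppose an interval has coverage $1-\alpha$ over $\mathcal F_L$. Under uniform densities, its length is then at least $c\,r(\tau)$ with probability at least $1-2\alpha-\varepsilon$.

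**Tube empirical likelihood.** For $0=x_0<x_1<\dots<x_k<x_{k+1}=1$, write $y_j=x_j-x_{j-1}$ and
$$J(x)=\sum_{j=1}^{k+1}\log y_j+\sum_{j=1}^k\varphi_j(x_j),\qquad J^*=\max J.$$
Lemma C.1 shows that $\log\theta=J^*+k+O(\log k)$. The maximum is attained in
$$\mathcal K=\{x:\ e^{-2L}\le(k+1)y_j\le e^{2L}\text{ for all }j\}.$$
We therefore estimate a maximizer and evaluate $J$ there on fresh data.

Take a $C^2$ kernel $K$ supported in $[0,1]$ with $\int K=1$ and $\int uK(u)\,du=0$. Take a Lipschitz function $\chi$ with values in $[0,1]$, equal to 1 on $[0,1/3]$ and to 0 on $[2/3,1]$. The kernel estimator with bandwidth $b$ is the sample average of
$$b^{-1}\big[\chi(x)K\{(X-x)/b\}+\{1-\chi(x)\}K\{(x-X)/b\}\big].$$
Split each class into three parts of size $\lfloor n/3\rfloor$, and set
$$b_0=\Big(\frac{\log N}n\Big)^{1/5},\qquad b_1=\Big(\frac{\log^2N}N\Big)^{1/5},\qquad b_2=\frac{N^{-1/5}}{\log^3N}.$$

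1. From the first part, compute the kernel estimator with bandwidth $b_0$. Let $\tilde f_j$ be its maximum with $e^{-L}$.
2. From the second part, compute the kernel estimator $\hat f_j$ with bandwidth $b_1$. Let $\hat x$, with gaps $\hat y_j$, maximize over $\mathcal K$
$$\hat J(x)=\sum_{j=1}^{k+1}\log y_j+\sum_{j=1}^k\Big\{\log\tilde f_j(x_j)+\frac{\hat f_j(x_j)}{\tilde f_j(x_j)}-1\Big\}.$$
3. Let $W_j=[\hat x_j-b_2,\hat x_j+b_2]\cap[0,1]$. For each $X_{ji}$ in the third part, define
$$T_{ji}=\sum_{l=1}^{k+1}\log\hat y_l+\sum_{l=1}^k\log\tilde f_l(\hat x_l)+\frac{k\,I(X_{ji}\in W_j)}{|W_j|\,\tilde f_j(\hat x_j)}.$$

Let $\Lambda^*(\mu)$ be $-2\log$ of the empirical likelihood ratio for the mean $\mu$ of the pooled $T_{ji}$.

**Theorem 3.2.** *Suppose $k\le n$ and $\tau\ge1/\log N$. Then $\Lambda^*(\log\theta)\to\chi_1^2$ in distribution for every sequence in $\mathcal F_L$. The interval $\{\mu:\Lambda^*(\mu)\le\chi^2_{1,1-\alpha}\}$ has length $O_p(\tau^{2/5}\log^{3/2}N)$.*

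**Corollary 3.3.** *Use the logarithm of the JEL interval if $\tau<1/\log N$, and the tube interval otherwise. Uniformly over $\mathcal F_L$ and $n\ge k$, the coverage of $\log\theta$ tends to $1-\alpha$ and the length is $O_p(r(\tau)\log^2N)$. Whenever $\tau\to0$, the logarithm of the JEL interval has the optimal length $O_p(r(\tau))$.*

## 4. Concluding remarks

Smoothing is unnecessary below the threshold, where JEL is rate optimal. Above it, the empirical HUM is in error by at least order $\min(\tau^2,k)-C\log k$ on the log scale. Smoothing reduces the error to $\tau^{2/5}$ up to logarithms. The bandwidth that does this is set by the total size $N$, not by the class size $n$.

The results have limits. We assume equal class sizes, and $\mathcal F_L$ excludes models with unbounded likelihood ratios, such as untruncated normal shifts. The tube interval uses $L$ and the scale on which the densities are smooth. A logarithmic gap remains between Theorems 3.1 and 3.2. The results are asymptotic, and we have not studied finite-sample performance.

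## Appendix A: Pseudo-values and empirical likelihood

Deleting $X_{ji}$ from the pooled U-statistic gives $U^{(-ji)}=\frac N{N-k}(U-\bar h_{ji}/n)$. Substituting this in $V_{ji}=NU-(N-1)U^{(-ji)}$ yields (2.1).

For any U-statistic $G$ with kernel $g$ of degree $(1,\dots,1)$, let $\mathcal VG$ be the vector with entries $(\bar g_{ji}-G)/\sqrt{n(n-1)}$. The map $\mathcal V$ is linear, and $|\mathcal VU|=\hat\sigma$. Let $G=\sum_SG_S$ be the Hoeffding decomposition over sets $S$ of classes. Given the other classes, the sum of squares of the entries from class $j$ is unbiased for the conditional variance of $G$. Hence
$$E|\mathcal VG|^2=\sum_S|S|\,EG_S^2.\tag{A.1}$$

The next lemma is standard.

**Lemma A.1.** *Let $T_1,\dots,T_N$ have average $\bar T$. Put $\hat s^2=N^{-2}\sum(T_l-\bar T)^2$ and $t=|\bar T-\mu|/\hat s$. Let $\Lambda$ be $-2\log$ of the empirical likelihood ratio at $\mu$.*

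(i) *$\Lambda\ge t^2/(1+t)$.*

(ii) *If $t=O(1)$ and $\max|T_l-\bar T|=o(N\hat s)$, then $\Lambda-t^2\to0$.*

*Proof.* Write $w_l=Np_l-1$. Then $\Lambda$ is the minimum of $2\sum\{w_l-\log(1+w_l)\}$ subject to $\sum w_l=0$ and $\sum w_l(T_l-\bar T)=N(\mu-\bar T)$. The constraint forces the Euclidean norm $|w|$ to be at least $t$, and the objective is at least $|w|^2/(1+|w|)$. This gives (i).

For (ii), the vector $a_l=(\mu-\bar T)(T_l-\bar T)/(N\hat s^2)$ is feasible, with $|a|=t$ and $\max|a_l|\to0$. So $\Lambda\le t^2+o(1)$. Every feasible $w$ has $\sum a_lw_l=t^2$. The inequality $w-\log(1+w)\ge aw+a+\log(1-a)$, valid for $a<1$, then gives $\Lambda\ge t^2-o(1)$. ∎

For the pseudo-values (2.1), $\hat s^2=(1-N^{-1})^2\frac n{n-1}\hat\sigma^2$. The condition on the maximum in (ii) says that the largest entry of $\mathcal VU$ is $o(\hat\sigma)$.

## Appendix B: Proofs of Theorems 2.1(a) and 2.2(a)

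Let $\pi$ be the law with density $\theta^{-1}h(x)\prod f_j(x_j)$. Let $p_S$ be the density of $(x_j)_{j\in S}$ under $\pi$.

The first lemma is the main estimate. It uses only the derivative bounds on $\varphi_j$, and it holds for every $k\ge1$. For identical classes it has the form of the random walk bound in Pinsky (2006).

**Lemma B.1.** *Let $S=\{j_1<\dots<j_r\}$, $j_0=0$, $j_{r+1}=k+1$ and $m_s=j_s-j_{s-1}$. Then*
$$\|p_S\|_\infty\le C^rk^{r+1/2}\prod_{s=1}^{r+1}m_s^{-1/2},\qquad \sum_{|S|=r}\|p_S\|_\infty\le\frac{(Ck^{3/2})^r}{\Gamma\{(r+1)/2\}}.$$

*Proof.* Use the spacings $\Delta_s=x_{j_s}-x_{j_{s-1}}$ as coordinates. Write each remaining point as $x_{j_{s-1}}+u_j\Delta_s$. Then
$$p_S=e^{\Psi(\Delta)}\prod_s\Delta_s^{m_s-1},\qquad e^{\Psi(\Delta)}=\theta^{-1}\int\exp\Big\{\sum_j\varphi_j(x_j(\Delta,u))\Big\}du.$$
Put $|\delta|_*=\max_s|\delta_1+\dots+\delta_s|$. For fixed $u$, each $x_j$ is linear in $\Delta$ and moves by at most $|\delta|_*$ when $\Delta$ moves by $\delta$. The derivative bounds and the Cauchy–Schwarz inequality give
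$$|\Psi(\Delta+\delta)-\Psi(\Delta)|\le Lk|\delta|_*,\qquad \Psi(\Delta+\delta)+\Psi(\Delta-\delta)\ge2\Psi(\Delta)-Lk|\delta|_*^2.\tag{B.1}$$

Let $\Delta^*$ maximize $p_S$ on the closed simplex. Some $s'$ has $\Delta^*_{s'}>0$ and $(m_{s'}-1)/\Delta^*_{s'}\le k$. Transferring length from $s'$ to $s$ cannot increase $p_S$. By (B.1), it follows that $\Delta_s^*\ge(m_s-1)/\{(1+L)k\}$ for all $s$.

Set
$$\Delta^\circ_s=(1-\epsilon)\Delta_s^*+\frac1{2(k+1)},\qquad \epsilon=\frac{r+1}{2(k+1)}\le\frac12.$$
Then $\Delta^\circ_s\ge m_s/\{K_0(k+1)\}$ with $K_0=2(1+L)$. Also
$$p_S(\Delta^\circ)\ge(1-\epsilon)^ke^{-Lk\epsilon}\|p_S\|_\infty\ge c^r\|p_S\|_\infty .$$

Let $a=1/(4K_0)$. Consider the vectors $w\in\mathbb R^{r+1}$ with
$$|w_s|\le a\sqrt{m_s}/(k+1)\ \text{ for all }s,\qquad |w|_*\le a/\sqrt{k+1}.$$
By Kolmogorov's inequality, they fill at least two thirds of the box defined by the first condition. Let $\mathcal B$ be the set of corresponding vectors $\delta=w-\Delta^\circ\sum_sw_s$. It is symmetric, and its elements sum to zero. The map $w\mapsto(\delta_1,\dots,\delta_r,\sum w_s)$ preserves volume, so
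$$\operatorname{vol}_r(\mathcal B)\ge\frac23\,\frac{\sqrt{k+1}}{2a}\prod_{s=1}^{r+1}\frac{2a\sqrt{m_s}}{k+1}.$$
On $\mathcal B$ we have $|\delta_s|/\Delta_s^\circ\le1/(2\sqrt{m_s})$ and $Lk|\delta|_*^2\le1$. By (B.1),
$$p_S(\Delta^\circ+\delta)\,p_S(\Delta^\circ-\delta)\ge e^{-1}(3/4)^{r+1}p_S(\Delta^\circ)^2.$$
Apply the arithmetic–geometric mean inequality and integrate over $\mathcal B$. This gives $1\ge c^rp_S(\Delta^\circ)\operatorname{vol}_r(\mathcal B)$, which is the first claim.

For the second claim, $m^{-1/2}$ is at most twice the coefficient of $z^{m-1}$ in $(1-z)^{-1/2}$. Hence the sum of $\prod m_s^{-1/2}$ over $|S|=r$ is at most
$$2^{r+1}[z^{k-r}](1-z)^{-(r+1)/2}\le\frac{2^{r+1}k^{(r-1)/2}}{\Gamma\{(r+1)/2\}}.\qquad∎$$

**Lemma B.2.** *Let $H=\sum_j\int p_j^2$. Then $ck\log k\le H\le Ck^{3/2}$, and for $r\ge1$,*
$$\sum_{|S|=r+1}\int p_S^2\le H\,\frac{(Ck^{3/2})^r}{\Gamma\{(r+1)/2\}}.$$

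*Proof.* The upper bound on $H$ follows from Lemma B.1.

For the lower bound, take i.i.d. $Y_1,\dots,Y_k$ with density proportional to $e^{Lx}$ on $[0,1]$. The law $\pi$ is that of their order statistics, reweighted by $\prod_jf_j(Y_{(j)})e^{-LY_{(j)}}$. This weight is decreasing in every $Y_i$. Harris' inequality therefore gives $E_\pi x_j\le EY_{(j)}\le e^Lj/k$. So $p_j$ has mass at least $1/2$ on $[0,2e^Lj/k]$, and $\int p_j^2\ge ck/j$.

For the last claim, fix $j=\min S$ and put $m=k-j\ge r$. Given $x_j=x$, rescale the last $m$ points from $[x,1]$ to $[0,1]$. Lemma B.1 applies to their law, and so
$$\sum_{|S|=r+1,\ \min S=j}\int p_S^2\le\frac{(Cm^{3/2})^r}{\Gamma\{(r+1)/2\}}\,I_r,\qquad I_s=\int p_j(x)^2(1-x)^{-s}dx.$$
We have $p_j=x^{j-1}(1-x)^me^{\Psi(x)}$ with $|\Psi'|\le Lk$. For $1\le s\le m$, the function $xp_j^2(1-x)^{1-s}$ vanishes at both endpoints. Integrating its derivative gives
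$$(2m+1-s)(I_s-I_{s-1})\le(2j-1+2Lk)I_{s-1}.$$
Thus $I_r\le(Ck/m)^rI_0$. Since $m^{1/2}k\le k^{3/2}$, summing over $j$ finishes the proof. ∎

**Proof of Theorems 2.1(a) and 2.2(a).** Let $v_r$ be the variance of the part of order $r$ in the Hoeffding decomposition of $U/\theta$. We have $E(h/\theta\mid X_S)=p_S/\prod_{j\in S}f_j$, and hence
$$v_r\le\Big(\frac{e^L}n\Big)^r\sum_{|S|=r}\int p_S^2,\qquad v_1=\frac1n\sum_j\Big(\int\frac{p_j^2}{f_j}-1\Big).$$
By Lemma B.2, for large $k$ and $\tau\le1$,
$$ck\log k/n\le cH/n\le v_1\le C\tau,\qquad \sum_{r\ge2}rv_r\le C\tau v_1.\tag{B.2}$$

We treat a combination $G=\sum_\iota a_\iota U^\iota$ over markers $\iota$; a single marker is a special case. Constants may now also depend on the number of markers and on the bound for their joint densities. Put $\beta_\iota=a_\iota\theta^\iota$. Write $G-EG=G_1+G_2$, where
$$G_1=\sum_{j,i}\zeta_{ji},\qquad \zeta_{ji}=\frac1n\sum_\iota\beta_\iota\Big\{\frac{p_j^\iota}{f_j^\iota}(X_{ji}^\iota)-1\Big\}.$$
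Within a class, the expressions in braces for two different markers have bounded covariance. This is because the joint density is bounded and each $p_j^\iota$ integrates to one. By (B.2),
$$\sigma^2:=EG_1^2=(1+o(1))\sum_\iota\beta_\iota^2v_1^\iota .$$
By (A.1) and (B.2), $EG_2^2+E|\mathcal VG_2|^2=O(\tau\sigma^2)$.

Lemma B.1 gives $p_j\le Ck$, so $|\zeta_{ji}|\le C\sigma\sqrt{k/n}=o(\sigma)$. Hence $G_1/\sigma\to N(0,1)$, and $\sum\zeta_{ji}^2/\sigma^2\to1$ in probability. The entries of $\mathcal VG_1$ are $\sqrt{n/(n-1)}\,(\zeta_{ji}-\bar\zeta_j)$, and $E\sum_jn\bar\zeta_j^2=\sigma^2/n$. Therefore $|\mathcal VG|/\sigma\to1$ in probability, and the largest entry of $\mathcal VG$ is $o_p(\sigma)$. Both statements now follow, the second from Lemma A.1(ii). ∎

## Appendix C: Proofs of Theorems 2.1(b) and 2.2(b), (c)

We first compare $\pi$ with random walks. Take an interval $I\subset[0,1]$ of length $\eta$ and a run of $m\ge0$ consecutive classes, relabelled $1,\dots,m$. Define $J_I$ as we defined $J$, with $x_0$ and $x_{m+1}$ the endpoints of $I$. Let $\bar x$ be a maximizer, $J_I^*$ the maximum, and $\lambda_j=1/\bar y_j$.

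Stationarity gives $\lambda_{j+1}-\lambda_j=\varphi_j'(\bar x_j)$. Thus $|\log(\lambda_{j+1}/\lambda_j)|\le L(\bar y_j+\bar y_{j+1})$. Summing, we find that every $\lambda_j$ is within a factor $e^{2L\eta}$ of $(m+1)/\eta$. In particular, the maximizers of $J$ lie in $\mathcal K$.

Put $d_j=x_j-\bar x_j$. Taylor expansion and summation by parts give, for increasing $x$ in $I$,
$$\prod_{j=1}^mf_j(x_j)=e^{J_I^*+m+1}\,e^{\gamma(x)}\prod_{j=1}^{m+1}\lambda_je^{-\lambda_jy_j},\qquad |\gamma(x)|\le\frac L2\,m\max_jd_j^2.\tag{C.1}$$

Let $P_\lambda$ be the law of the walk $x_1,\dots,x_m$ started at $x_0$, with independent exponential steps of rates $\lambda_j$. Its mean is $\bar x$. A centred exponential variable $Y$ of scale $\mu$ satisfies $Ee^{sY}\le e^{s^2\mu^2}$ for $|s|\mu\le1/2$. Doob's inequality then gives
$$P_\lambda\big(\max_j|d_j|\ge u\big)\le2\exp\Big\{-\frac{(m+1)u^2}{4e^{4L\eta}\eta^2}\Big\},\qquad 0\le u\le\eta.\tag{C.2}$$

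Fix an integer $B=B(L)$ such that $\eta=1/B$ satisfies $8Le^{4L\eta}\eta^2\le1$. Cut $[0,1]$ into intervals $I_1,\dots,I_B$ of this length. If the walk stays in such an interval $I$, then $\max|d_j|\le\eta$. Integrating (C.2) gives
$$E_\lambda\big[e^{2\gamma};\,x_m\in I\big]\le3.\tag{C.3}$$

An *allocation* assigns consecutive runs of $k_1,\dots,k_B$ classes to these intervals, with $\sum k_a=k$. There are at most $(k+1)^B$ allocations. For a given allocation, let $U_a$ be the proportion of tuples from run $a$ that are increasing and lie in $I_a$. The $U_a$ are independent, and almost surely
$$U=\sum_{\text{allocations}}\ \prod_aU_a .$$
By (C.1) and (C.3),
$$EU_a\le Ck\,e^{J_{I_a}^*+k_a},\qquad\text{and also}\qquad \sum_aJ_{I_a}^*\le J^*.\tag{C.4}$$
For the second inequality, concatenate the maximizers. Each resulting gap is a sum of gaps of length at most one, and so is at least their product.

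**Lemma C.1.** *$|\log\theta-J^*-k|\le C\log k$.*

*Proof.* The upper bound follows from (C.4).

For the lower bound, use (C.1) with $I=[0,1]$. The integral of $\prod_{j=1}^{k+1}\lambda_je^{-\lambda_jy_j}$ over increasing $x$ is the density at 1 of a sum of exponential variables. This density is log-concave, with mean 1 and variance at most 1. A log-concave density with unit variance is at least $1/8$ at its mean (Lovász and Vempala, 2007). So the integral is at least $1/8$.

By (C.2), the region $(k+1)\max d_j^2>A\log k$ contributes at most $Ck^{1-cA}$. This is at most $1/16$ for a suitable $A=A(L)$ and large $k$. On the remaining region, $e^\gamma\ge k^{-LA/2}$. Bounded $k$ is absorbed in the constant. ∎

Let $\omega$ be the density of $P_\lambda$. For $g\ge0$, let $Z[g]$ be the average of $g\,\omega/\prod f_j$ over all tuples from the $m$ classes. Then $EZ[g]\le E_\lambda g$. The next proof adapts the argument of Lacoin (2010).

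**Lemma C.2.** *Let $k\le n$ and $c_1k\le m\le k$, and let the rates be any numbers in $[c_1k,k/c_1]$. For large $k$,*
$$E\sqrt{Z[1]}\le Ce^{-c\tau^2},$$
*with constants depending on $L$ and $c_1$.*

*Proof.* Let $R$ and $A$ be constants to be chosen. Put
$$w=\lceil An^2/k^2\rceil,\qquad M=\lfloor m/w\rfloor,\qquad \delta=\sqrt w/k .$$
Then $M\ge c_1\tau^2/(A+1)-1$. It suffices to prove the bound $e^{-M}$ when $M\ge1$, in which case $w\le k$.

For $u\in\mathbb Z^M$, let $Z_u$ be the part of $Z[1]$ in which $d_{aw}\in[u_a\delta,(u_a+1)\delta)$ for $a=1,\dots,M$. Here $d_j=x_j-E_\lambda x_j$. Put $u_0=0$. To each class $j$ in the block $(a-1)w<j\le aw$, attach the window
$$\{x:\ |x-E_\lambda x_j-u_{a-1}\delta|\le(R+1)\delta\}.$$
The expected number of observations from one block that fall in their windows is at most $\nu=2e^L(R+1)nw\delta$, and $\nu\ge1$. Let $T$ be the centred count over all $M$ blocks, and let $\epsilon=\nu^{-1/2}$.

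A centred indicator $Y$ with success probability $p$ satisfies $Ee^{\pm\epsilon Y}\le e^{\epsilon^2p}$. So $Ee^{\epsilon T}\le e^M$.

In $E[e^{-\epsilon T}Z_u]$, one observation from each class follows the walk, and the others keep their distributions. The others contribute a factor of at most $e^M$. The centring of the walk's points contributes at most $e^{M\sqrt\nu/n}$. This is at most $e^M$ for large $k$, because $\nu\le C(R+1)n^{3/2}$.

By Kolmogorov's inequality, all $w$ points of the walk in a block lie in their windows except with conditional probability $C/R^2$. The increment of $d$ over a block has fourth moment at most $C\delta^4$. The Markov property therefore gives
$$E[e^{-\epsilon T}Z_u]\le e^{2M}\prod_{a=1}^M\kappa(u_a-u_{a-1}),\qquad \kappa(v)=\min\Big\{e^{-\epsilon w}+\frac C{R^2},\ \frac C{(1+|v|)^4}\Big\}.$$
We have $(\epsilon w)^2\ge\sqrt A/\{2e^L(R+1)\}$. Choose $R$ and then $A$ so large that $\sum_v\sqrt{\kappa(v)}\le e^{-5/2}$. Then
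$$E\sqrt{Z[1]}\le\sum_u\big(Ee^{\epsilon T}\big)^{1/2}\big(E[e^{-\epsilon T}Z_u]\big)^{1/2}\le e^{-M}.\qquad∎$$

**Proof of Theorem 2.1(b).** Bounded $k$ is absorbed in the constants. First let $k\le n$. Every allocation has a run $a$ of length $m\ge k/B$, and its rates are of order $k$. By (C.1) and the Cauchy–Schwarz inequality,
$$U_a\le Ck\,e^{J_{I_a}^*+m}\,Z[1]^{1/2}\,Z[e^{2\gamma}I(x_m\in I_a)]^{1/2}.$$
Lemma C.2, (C.3) and another application of the Cauchy–Schwarz inequality give
$$E\sqrt{U_a}\le C\big(k\,e^{J_{I_a}^*+m}\big)^{1/2}e^{-c\tau^2}.$$
For the other runs, use $E\sqrt{U_a}\le\sqrt{EU_a}$ and (C.4). Sum over allocations and divide by $\sqrt\theta$, using Lemma C.1. This proves the claim.

Now let $n<k$. The statistic with class size $k$ is an average of statistics with class size $n$. By Jensen's inequality, $E\sqrt U$ is at most its value at class size $k$, where $\tau^2=k$. ∎

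**Proof of Theorem 2.2(b).** For large $C_0$, Theorem 2.1(b) gives $\sqrt k\,U/\theta\to0$ in probability. Since $\bar h_{ji}\ge0$ and $\sum_i\bar h_{ji}=nU$, we have $\hat\sigma^2\le kU^2$. Now apply Lemma A.1(i). ∎

**Proof of Theorem 2.2(c).** By rank invariance, we may take uniform densities. Let
$$Q=n^{-2k}\sum h\,h'\,2^{\#},$$
where the sum is over pairs of tuples and $\#$ is the number of observations they share. Group the pairs by the set of classes in which they agree. Lemma B.1 gives
$$EQ\le\theta^2\sum_S(2/n)^{|S|}\int p_S^2\le C\theta^2e^{C\tau^2}.$$
Choose two increasing tuples independently and uniformly from the data. The mean of $\#$ is $\sum_{j,i}\{\bar h_{ji}/(nU)\}^2$, and the mean of $2^\#$ is $Q/U^2$. Jensen's inequality gives
$$\hat\sigma^2\le3U^2\log(Q/U^2)\le6U\sqrt Q,\tag{C.5}$$
with both bounds read as zero when $U=0$.

Suppose $\tau\to\infty$. By part (b) we may assume $\tau^2<C_0\log k$, so that $k\le n$. Let $m=\lfloor k/2\rfloor$. The first $m$ uniform order statistics have density
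$$\frac{k!}{(k-m)!}(1-x_m)^{k-m}\le Ck^me^{-kx_m}.$$
To check this, note that the ratio is largest at $x_m=m/k$, and use Stirling's formula. So the conditional expectation of $U/\theta$ given the first $m$ classes is at most $CZ[1]$, with all rates equal to $k$. Lemma C.2 gives $E\sqrt{U/\theta}\le Ce^{-c\tau^2}$. Since $\log(Q/\theta^2)\le C\tau^2+O_p(1)$, (C.5) gives $\hat\sigma/\theta\to0$ in probability. Lemma A.1(i) then gives $\Lambda\to\infty$.

Suppose $\tau\to\tau_0$, and fix a large $a$. Let $\tilde P$ be the law of the data when class $j$ has density
$$z_j^{-1}\big\{1-(a/k)\,I(|x-j/k|\le\sqrt{a/k})\big\},$$
where $z_j$ is the normalizing constant. Then $\prod z_j\to1$, and for large $k$,
$$E(d\tilde P/dP)^2\le\exp(3a^{5/2}/\tau).$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, all uniform order statistics lie in these windows except with probability $2e^{-2a}$. Hence $\tilde EU\le4e^{-a}\theta$. Also $\tilde EQ\le\prod z_j^{-2}\,EQ\le C\theta^2$.

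So the event $\{U\le16e^{-a}\theta,\ Q\le4C\theta^2\}$ has $\tilde P$-probability at least $1/2$. By the Cauchy–Schwarz inequality, its $P$-probability is at least $\frac14\exp(-3a^{5/2}/\tau)$. On this event, (C.5) and Lemma A.1(i) give $\Lambda\ge ce^{a/2}$. Take $a=2\log x+C$. ∎

Finally, if $\tau\not\to0$, then some subsequence falls under (c). A $\chi^2_1$ limit is then impossible for identical classes. This proves the equivalence in Theorem 2.2.

## Appendix D: Proof of Theorem 2.3

Take uniform densities and put $Y_{ji}=\sqrt k\{X_{ji}-j/(k+1)\}$. For a function $\psi$ of $r$ times and $r$ positions, define
$$I_r(\psi)=(n\sqrt k)^{-r/2}\sum_{j_1<\dots<j_r}\ \sum_{i_1,\dots,i_r}\psi^\circ(j_1/k,\dots,j_r/k;\,Y_{j_1i_1},\dots,Y_{j_ri_r}).$$
Here $\psi^\circ$ is $\psi$ centred in each position variable. Orthogonality and (A.1) give
$$EI_r(\psi)^2\le k^{-r}\sum_{j_1<\dots<j_r}\int\psi(j/k,y)^2dy,\qquad E|\mathcal VI_r(\psi)|^2=r\,EI_r(\psi)^2.\tag{D.1}$$
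The Hoeffding decomposition reads
$$U/\theta=1+\sum_r\tau^{r/2}I_r(\rho_{r,k}),$$
where $\rho_{r,k}$ is the joint density of the rescaled order statistics $\sqrt k\{x_{j_s}-j_s/(k+1)\}$. Extend $\rho_{r,k}$ to all times by taking $j_s=\lceil kt_s\rceil$, with value zero if two indices coincide.

For fixed $t$, Stirling's formula gives $\rho_{r,k}\to\rho_r$ pointwise. Scheffé's lemma gives convergence in $L^1(dy)$. By Lemma B.1,
$$\|\rho_{r,k}(t,\cdot)\|_\infty\le C^r\prod_{s=1}^{r+1}(t_s-t_{s-1})^{-1/2},\qquad t_0=0,\ t_{r+1}=1.$$
This bound is integrable in $t$, and it also bounds $\int\rho_{r,k}^2\,dy$. Hence $\rho_{r,k}\to\rho_r$ in $L^2(dt\,dy)$. Lemma B.1 also shows that $\sum_{r>M}rv_r\to0$ as $M\to\infty$, uniformly in $k$.

Approximate $\rho_1,\dots,\rho_M$ in $L^2$ by combinations of products of indicators of rectangles $A_l$ from one finite grid. In each product, take the rectangles to have disjoint, increasing time ranges. By (D.1), $U/\theta$ and $\mathcal VU/\theta$ are then approximated in $L^2$, as closely as we wish, by $G$ and $\mathcal VG$. Here $G=F(\xi)$ is a fixed polynomial in the variables $\xi_l=I_1(1_{A_l})$. In the same way, $Z$ and $DZ$ are approximated by $F((W(A_l))_l)$ and its derivative.

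No monomial of $F$ uses a class twice. Therefore
$$\mathcal VG=\sum_l\partial_lF(\xi)\,\mathcal V\xi_l .$$
The central limit theorem gives $\xi\to(W(A_l))_l$ in distribution. The law of large numbers gives $\langle\mathcal V\xi_l,\mathcal V\xi_{l'}\rangle\to|A_l\cap A_{l'}|$. The entries of $\mathcal V\xi_l$ tend to zero uniformly. Thus $(U/\theta,\hat\sigma/\theta)\to(Z,\|DZ\|)$, and the largest entry of $\mathcal VU/\theta$ tends to zero in probability.

Integrating one position out of $\rho_r$ gives $\rho_{r-1}$ at the remaining times. Hence
$$\langle DZ,1_{[0,1]\times[-R,R]}\rangle\to\sqrt{\tau_0}\,Z\quad\text{in }L^2\text{ as }R\to\infty .$$
Since $Z>0$ almost surely, so is $\|DZ\|$. Lemma A.1(ii) finishes the proof. ∎

## Appendix E: Proofs of the results in Section 3

**Proof of Theorem 3.1.** Let $\psi$ be a smooth function with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Put
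$$b=\max(k^{-1/2},N^{-1/5}),\qquad a=\epsilon(Nb)^{-1/2}\le\epsilon b^2,$$
and define
$$f_j(x)=z_j^{-1}\exp\Big\{a\,\psi\Big(\frac{x-j/(k+1)}b\Big)\Big\}.$$
For small $\epsilon$, these densities belong to $\mathcal F_L$, and $\log z_j\le8ab$.

The Kullback–Leibler divergence of the uniform density from $f_j$ is at most $\int(e^{a\psi}-1-a\psi)\le4a^2b$. For the full data it is at most $4\epsilon^2$. Pinsker's inequality gives the bound on total variation.

Let $x_1,\dots,x_k$ be uniform order statistics. By Chebyshev's inequality, $|x_j-j/(k+1)|\le b$ with probability at least $3/4$. Jensen's inequality gives, for large $k$,
$$\log(k!\,\theta)\ge\sum_jE\log f_j(x_j)\ge ka\,(3/4-8b)\ge ka/2=\epsilon\,r(\tau)/2.\qquad∎$$

The function $J$ need not be concave. The next lemma covers it by polynomially many strongly concave functions. For $d$ with $d_0=d_{k+1}=0$, put $\mathcal E(d)=k^2\sum_{j=1}^{k+1}(d_j-d_{j-1})^2$.

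**Lemma E.1.** *For large $k$ there is a set $\mathcal N\subset\mathcal K$ of at most $k^C$ points such that every $x\in\mathcal K$ satisfies*
$$J(x)\le J^*+1-c\,\mathcal E(x-x')\quad\text{for some }x'\in\mathcal N.$$

*Proof.* Let $\kappa=e^{-4L}$. On $\mathcal K$, the second derivative of $J$ in direction $d$ is at most $-\kappa\,\mathcal E(d)+L\sum d_j^2$.

Choose $\epsilon\le1$ with $4L\epsilon^2\le\kappa$. Cut the indices into at most $C$ runs of length at most $w=\lfloor\epsilon k\rfloor$, with first elements $j_a$. Then
$$\sum_jd_j^2\le2w\sum_ad_{j_a}^2+2\epsilon^2\mathcal E(d).$$
So for each $z$, the function $J_z(x)=J(x)-Lw\sum_a(x_{j_a}-z_a)^2$ has second derivative at most $-\kappa\,\mathcal E(d)/2$. If $x^z$ maximizes $J_z$ on the convex set $\mathcal K$, then
$$J_z(x)\le J^*-\kappa\,\mathcal E(x-x^z)/4 .$$
Let each $z_a$ range over the multiples of $1/k$ in $[0,1]$, and let $\mathcal N$ consist of the points $x^z$. For every $x$, the nearest $z$ satisfies $J(x)\le J_z(x)+1$. ∎

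**Lemma E.2.** *If $k\le n$, then $J^*-J(\hat x)\le C(kb_1^2+1)$ with probability tending to one.*

*Proof.* The kernel estimator with bandwidth $b$ has bias at most $Cb^2$, and its mean has a bounded Lipschitz constant. Let $e$ be the centred estimator, with $b\in\{b_0,b_1\}$. Bernstein's inequality on a fine grid gives, with probability at least $1-N^{-10}$,
$$\|e\|_\infty+b\operatorname{Lip}(e)\le C\sqrt{\log N/(nb)}.\tag{E.1}$$
We may therefore condition on a first part for which $\|\tilde f_j-f_j\|_\infty\le Cb_0^2$ and $\operatorname{Lip}(\tilde f_j)\le C$ for all $j$. Since $k\le n$, we have $b_0^4\le b_1^2$. Hence
$$\|\log\tilde f_j+f_j/\tilde f_j-1-\varphi_j\|_\infty\le Cb_1^2.\tag{E.2}$$

Let $\xi_j=(\hat f_j-E\hat f_j)/\tilde f_j$, set to zero if (E.1) fails for $\hat f_j$. These random functions are independent. With $a=C\sqrt{\log N/(nb_1)}$, they satisfy
$$\|\xi_j\|_\infty\le a,\qquad \operatorname{Lip}(\xi_j)\le a/b_1,\qquad \|E\xi_j\|_\infty\le CN^{-9}.$$
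Put $\Xi(x)=\sum_j\xi_j(x_j)$. With probability tending to one,
$$\sup_{\mathcal K}|\hat J-J-\Xi|\le Ckb_1^2.\tag{E.3}$$

For $x'\in\mathcal N$, let $M_{x'}=\sup_{x\in\mathcal K}\{2\Xi(x)-c\,\mathcal E(x-x')\}$. We use the contraction inequality with an offset (Meir and Zhang, 2003). It states that for independent random signs $\varepsilon_j$, $A$-Lipschitz functions $g_j$ and any function $\Phi$,
$$E\sup_x\Big\{\Phi(x)+\sum\varepsilon_jg_j(x_j)\Big\}\le E\sup_x\Big\{\Phi(x)+A\sum\varepsilon_jx_j\Big\}.$$
Symmetrize, apply this inequality, sum by parts and complete the square. The result is
$$EM_{x'}\le CN^{-8}+E\sup_d\Big\{\frac{4a}{b_1}\sum_j\varepsilon_jd_j-c\,\mathcal E(d)\Big\}\le CN^{-8}+\frac{Ca^2}{b_1^2k^2}\sum_iE\Big(\sum_{j\ge i}\varepsilon_j\Big)^2\le\frac{Ca^2}{b_1^2}.$$
Changing one $\xi_j$ changes $M_{x'}$ by at most $4a$. McDiarmid's inequality and a union bound over $\mathcal N$ give, with probability tending to one,
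$$\max_{x'}M_{x'}\le C\big(a^2/b_1^2+a\sqrt{k\log N}\big)\le Ckb_1^2 .$$
The last step uses $Nb_1^5=\log^2N$. By Lemma E.1,
$$J(\hat x)+2\Xi(\hat x)\le J^*+1+Ckb_1^2.\tag{E.4}$$

Let $x^*$ be a fixed maximizer of $J$. Hoeffding's inequality gives $\Xi(x^*)\ge-Ckb_1^2$ with probability tending to one. Since $\hat J(\hat x)\ge\hat J(x^*)$, (E.3) yields
$$J(\hat x)+\Xi(\hat x)\ge J^*-Ckb_1^2 .$$
Subtract (E.4) from twice this inequality. ∎

**Proof of Theorem 3.2.** Condition on the first two parts, and work on the event of Lemma E.2. The $T_{ji}$ are then independent. Their variances are of order $k^2/b_2$, they are within $Ck/b_2$ of their means, and their means differ by $O(k)$. So their average $\bar T$ has standard deviation
$$\sigma_*\asymp\frac k{\sqrt{Nb_2}}=\tau^{2/5}\log^{3/2}N.$$
Since $Nb_2\to\infty$ and $b_2\to0$, the variable $(\bar T-E\bar T)/\sigma_*$ is asymptotically standard normal. For the same reasons, $\hat s/\sigma_*\to1$ in probability, and the condition on the maximum in Lemma A.1(ii) holds.

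It remains to bound the bias. The average of $f_j$ over $W_j$ is $f_j(\hat x_j)+O(b_2^2)$, unless $W_j$ is cut by the boundary. In that case the error is $O(b_2)$. Since $\hat x\in\mathcal K$, this happens for at most $Ckb_2$ classes. By (E.2) and Lemmas E.2 and C.1,
$$E\bar T=J(\hat x)+k+O(kb_1^2)=\log\theta+O(kb_1^2+\log k).$$
Here $kb_1^2=\tau^{2/5}\log^{4/5}N=o(\sigma_*)$. Also $\tau\ge1/\log N$ gives $\sigma_*\ge c\log^{11/10}N$, so $\log k=o(\sigma_*)$.

Lemma A.1(ii) now gives the chi-square limit, and Lemma A.1(i) gives the bound on the length. ∎

**Proof of Corollary 3.3.** Suppose $\tau\to0$. By Theorem 2.1(a) and Lemma A.1(i), the JEL interval lies within $\theta\{1\pm O_p(\tau^{1/2})\}$. Its coverage tends to $1-\alpha$ by Theorem 2.2(a). This covers the case $\tau<1/\log N$.

If $\tau\ge1/\log N$, apply Theorem 3.2 and note that $\tau^{2/5}\le r(\tau)\log^{1/10}N$. Any sequence splits into subsequences of these two types, which gives uniformity. ∎
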